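\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{dsfont}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ps}{\pi^{\circ}}
\DeclareMathOperator{\Leb}{Leb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Maximum Rényi Entropy Coupling in Closed Form:\\ Arbitrary Marginals and Orders Above One}
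\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a closed form for the coupling of two prescribed marginals that maximizes Rényi entropy of order $2$. For finite marginals this is the minimum-norm point of a $p\times q$ transportation polytope, which was so far computed row by row in $O(pq)$ operations.
Our results are fourfold.
First, the optimizer is an explicit mixture of uniform laws on rectangles. Its support, its Lagrange multipliers and an exact sampler are obtained from sorted marginals in $O(p+q)$ operations.
Second, the formula holds for densities on arbitrary $\sigma$-finite spaces, and the same coupling is within $|\log(\alpha-1)|$ of the maximum Rényi entropy at every order $\alpha>1$. For $\alpha\ge2$ this bound is sharp up to an additive constant.
Third, for uniformly random marginals all staircase patterns of zeros are equally likely.
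Fourth, the optimal value is $\#\mathrm P$-hard to compute when the number of marginals is part of the input.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} Rényi entropy $\cdot$ Index of coincidence $\cdot$ Coupling $\cdot$ Transportation polytope $\cdot$ Hardy operator

\smallskip
\noindent\textbf{Mathematics Subject Classification (2020):} 90C20 $\cdot$ 94A17 $\cdot$ 60E05 $\cdot$ 26D15

\section{Introduction}

Consider probability densities $\mu$ and $\nu$ on two $\sigma$-finite measure spaces $(\cX,m)$ and $(\cY,n)$. Their set of couplings is
\[
\cS_{\mu,\nu}:=\Big\{\pi\ge0\ :\ \int\pi(\cdot,y)\diff n(y)=\mu,\quad \int\pi(x,\cdot)\diff m(x)=\nu\quad\text{a.e.}\Big\}.
\]
In the \emph{finite case}, $m$ and $n$ are the counting measures on $\{1,\dots,p\}$ and $\{1,\dots,q\}$, and $\cS_{\mu,\nu}$ is a transportation polytope. We then label the points so that
\begin{equation}\label{eq:order}
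0<\mu_1\le\dots\le\mu_p,\qquad 0<\nu_1\le\dots\le\nu_q.
\end{equation}
The Rényi entropy of order $\alpha\in(1,\infty)$ and the index of coincidence are
\[
H_\alpha(\pi):=\frac1{1-\alpha}\log\iint\pi^\alpha\diff m\diff n,
\qquad IC(\pi):=\iint\pi^2\diff m\diff n=e^{-H_2(\pi)}.
\]
Logarithms are natural, the value $H_\alpha=-\infty$ is allowed, and $t_+:=\max(t,0)$.

\begin{problem}[Maximum Rényi entropy of order 2]\label{pb:main}
Minimize $IC$ over $\cS_{\mu,\nu}$. If the infimum is finite, strict convexity allows at most one minimizer, which we write $\pi^*$.
\end{problem}

In the finite case, $\pi^*$ equals the additive \emph{indeterminacy} coupling $\pi^+_{u,v}=\mu_u/q+\nu_v/p-1/(pq)$ exactly when
\begin{equation}\label{cond:H}
p\mu_1+q\nu_1\ge1.
\end{equation}
Bertrand~\cite{bertrand} shows that this condition is rare, and obtains a second closed form when the zeros of $\pi^*$ fill one rectangle. His main result~\cite[Theorem~5.5]{bertrand} covers all finite marginals by an algorithm: fewer than $p$ successive row corrections of $\pi^+$ produce $\pi^*$ and its multipliers, at a total cost of $O(pq)$. He leaves three questions open, namely a closed-form sampler for $\pi^*$, a continuous analogue, and the case of more than two marginals.

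We replace the iteration by a formula. It answers the first two questions and gives information at every order $\alpha>1$. For the third question we prove an obstruction.

\paragraph{Relation to the minimum-norm coupling literature.}
Minimum-norm problems on transportation polytopes go back to Bachem and Korte~\cite{bachem}. Romero~\cite{romero} found $\pi^+$ as the solution without the sign constraint. Calvillo and Romero~\cite{calvillo} treated the sign constraint, with a staircase of zeros and a recursive algorithm in $O(pq)$; we follow the account of these two papers given in~\cite{bertrand}. For densities, Guasoni, Mayerhofer and Zhao~\cite{guasoni} characterize the function of least $\mathbb L_\alpha$-norm with given marginals, again without the sign constraint. In quadratically regularized optimal transport, the optimizer is known to be a positive part built from two potentials~\cite{lorenz,nutz}, which are defined implicitly. Our formula computes these potentials when the cost is zero.

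The tools we use are classical. Writing a density as a mixture of uniform laws on its superlevel sets is the basis of slice sampling~\cite{neal}, and pairing two real variables in opposite order is Fréchet's lower coupling~\cite{frechet}. The passage to other orders uses Kolyada's sharp inequalities for the Hardy operator~\cite{kolyada}.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Closed form and linear time.} For all finite marginals we give $\pi^*$ and its multipliers explicitly (Theorem~\ref{th:finite}). In particular,
\begin{equation}\label{eq:support}
\pi^*_{u,v}>0\iff\sum_{i=1}^p\min(\mu_i,\mu_u)+\sum_{j=1}^q\min(\nu_j,\nu_v)>1.
\end{equation}
After $O(p+q)$ operations, each entry, multiplier or sample costs $O(1)$.
\item \textbf{Arbitrary spaces and orders.} One explicit coupling $\ps$, which does not depend on $\alpha$, satisfies
\[
H_\alpha(\pi)\le H_\alpha(\ps)+|\log(\alpha-1)|\qquad\text{for all }\pi\in\cS_{\mu,\nu}\text{ and }\alpha>1
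\]
(Theorem~\ref{th:main}). The case $\alpha=2$ solves Problem~\ref{pb:main} in general. The error term is sharp up to an additive constant for $\alpha\ge2$, and has the right order of growth as $\alpha\to1$ (Proposition~\ref{prop:sharp}).
\item \textbf{Law of the staircase.} For uniformly random finite marginals, the zero pattern is uniform among all staircases, and $\E\,IC(\pi^*)$ is explicit (Proposition~\ref{prop:random}).
\item \textbf{Many marginals.} For $k$ binary marginals, with $k$ part of the input, computing the optimal value is $\#\mathrm P$-hard (Proposition~\ref{prop:hard}).
\end{enumerate}

\paragraph{Organization.}
We construct $\ps$ in Section~\ref{sec:slice} and prove its optimality for finite marginals in Section~\ref{sec:finite}. The main theorem is in Section~\ref{sec:general}. Sections~\ref{sec:random} and~\ref{sec:many} concern random marginals and many marginals. Three longer proofs are placed in the appendices.

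\section{The Antithetic Slice Coupling}\label{sec:slice}

\subsection{Definition of the Coupling}

For $s,t\ge0$, the masses lying below the heights $s$ and $t$ are
\[
A(s):=\int\min(\mu,s)\diff m=\int_0^s m(\mu>\sigma)\diff\sigma,\qquad
B(t):=\int\min(\nu,t)\diff n=\int_0^t n(\nu>\tau)\diff\tau.
\]
The function $A$ is continuous, and it increases strictly from $0$ to $1$ as $s$ goes from $0$ to $\operatorname{ess\,sup}\mu\le\infty$. The same holds for $B$. Put
\[
a(x):=A(\mu(x)),\qquad b(y):=1-B(\nu(y)).
\]
For $0<z<1$, define two \emph{slices} and their sizes:
\begin{align*}
E_z&:=\{a>z\}=\{\mu>A^{-1}(z)\}, & P(z)&:=m(E_z),\\
F_z&:=\{b<z\}=\{\nu>B^{-1}(1-z)\}, & Q(z)&:=n(F_z).
\end{align*}
Both sizes lie in $(0,\infty)$. As $z$ grows, $E_z$ shrinks and $F_z$ expands.

\begin{definition}[Antithetic slice coupling]\label{def:slice}
\begin{equation}\label{eq:slice}
\ps(x,y):=\int_0^1\frac{\one_{E_z}(x)}{P(z)}\,\frac{\one_{F_z}(y)}{Q(z)}\diff z
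=\int_0^1\frac{\one_{b(y)<z<a(x)}}{P(z)Q(z)}\diff z.
\end{equation}
\end{definition}

\subsection{Sampling and Index of Coincidence}

\begin{proposition}[Sampling under $\ps$]\label{prop:sample}
We have $\ps\in\cS_{\mu,\nu}$, and the following steps produce a pair $(X,Y)$ with density $\ps$:
\begin{enumerate}
\item pick $Z$ uniformly in $(0,1)$;
\item given $Z$, pick $X$ and $Y$ independently, according to the normalized restrictions of $m$ to $E_Z$ and of $n$ to $F_Z$.
\end{enumerate}
\end{proposition}

\begin{proof}
The sampler restates~\eqref{eq:slice}. The substitution $z=A(s)$ has $\diff z=P(z)\diff s$, and the substitution $z=1-B(t)$ has $\diff z=-Q(z)\diff t$. Hence, for almost all $x$ and $y$,
\begin{equation}\label{eq:inverse}
\int_0^{a(x)}\frac{\diff z}{P(z)}=\mu(x),\qquad\int_{b(y)}^1\frac{\diff z}{Q(z)}=\nu(y).
\end{equation}
By Tonelli's theorem, the left-hand sides are the marginals of $\ps$.
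\end{proof}

\begin{proposition}[Area formula]\label{prop:area}
With values in $(0,\infty]$,
\begin{equation}\label{eq:area}
IC(\ps)=2\iint_{0<z<z'<1}\frac{\diff z\diff z'}{P(z)Q(z')}
=2\Leb\big\{(s,t)\in(0,\infty)^2:A(s)+B(t)<1\big\}.
\end{equation}
\end{proposition}

\begin{proof}
For $z<z'$, the rectangles $E_z\times F_z$ and $E_{z'}\times F_{z'}$ meet in $E_{z'}\times F_z$, which has measure $P(z')Q(z)$. Squaring~\eqref{eq:slice} and integrating gives the first equality. The substitutions $z=A(s)$ and $z'=1-B(t)$ give the second.
\end{proof}

\section{Finite Marginals: Closed-Form Solution}\label{sec:finite}

Under~\eqref{eq:order}, the values of $a$ and $b$ are
\begin{equation}\label{eq:ab}
a_u=\sum_{i\le u}\mu_i+(p-u)\mu_u,\qquad b_v=1-\sum_{j\le v}\nu_j-(q-v)\nu_v.
\end{equation}
Set $a_0:=0$ and $b_0:=1$, so that $0=a_0<a_1\le\dots\le a_p=1$ and $0=b_q\le\dots\le b_1<b_0=1$. We have $E_z=\{i,\dots,p\}$ for $z\in(a_{i-1},a_i)$, and $F_z=\{j,\dots,q\}$ for $z\in(b_j,b_{j-1})$. These two intervals overlap in length
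\[
w_{i,j}:=\big(\min(a_i,b_{j-1})-\max(a_{i-1},b_j)\big)_+.
\]
There are at most $p+q-2$ interior breakpoints, so at most $p+q-1$ of the weights $w_{i,j}$ are positive. Finally, let
\[
\Phi(z):=\int_0^z\frac{\diff z'}{P(z')Q(z')},\qquad
\lambda_u:=\Phi(a_u),\qquad\omega_v:=-\Phi(b_v),\qquad r_{u,v}:=(-\lambda_u-\omega_v)_+.
\]

\subsection{Optimizer, Multipliers and Staircase}

\begin{theorem}[Closed form]\label{th:finite}
For all finite marginals, $\pi^*=\ps$. Explicitly,
\begin{equation}\label{eq:closed}
\pi^*_{u,v}=\sum_{i\le u}\sum_{j\le v}\frac{w_{i,j}}{(p-i+1)(q-j+1)}=(\lambda_u+\omega_v)_+,
\end{equation}
and the support is given by~\eqref{eq:support}. The multipliers $(\lambda,\omega,r)$ certify optimality through the identity
\begin{equation}\label{eq:certificate}
IC(\pi)-IC(\pi^*)=\sum_{u,v}(\pi_{u,v}-\pi^*_{u,v})^2+2\sum_{u,v}r_{u,v}\pi_{u,v},\qquad\pi\in\cS_{\mu,\nu}.
\end{equation}
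\end{theorem}

\begin{proof}
The two expressions in~\eqref{eq:closed} are the two integrals in~\eqref{eq:slice}, so both equal $\ps_{u,v}$. Thus $\ps_{u,v}=\lambda_u+\omega_v+r_{u,v}$ and $r_{u,v}\ps_{u,v}=0$. For $\pi\in\cS_{\mu,\nu}$, the matrix $\pi-\ps$ has zero row and column sums by Proposition~\ref{prop:sample}. Therefore
\[
\sum_{u,v}(\pi_{u,v}-\ps_{u,v})\,\ps_{u,v}=\sum_{u,v}(\pi_{u,v}-\ps_{u,v})\,r_{u,v}=\sum_{u,v}r_{u,v}\pi_{u,v}\ge0.
\]
Expanding $IC(\pi)$ around $\ps$ gives~\eqref{eq:certificate} with $\ps$ in place of $\pi^*$, and hence $\ps=\pi^*$. As $\Phi$ is strictly increasing, $\pi^*_{u,v}>0$ if and only if $a_u>b_v$. This is~\eqref{eq:support}.
\end{proof}

\begin{remark}[Recovering indeterminacy]
Condition~\eqref{cond:H} reads $a_1\ge b_1$. It says that $r=0$, so that~\eqref{eq:closed} is additive. The three components of the sampler for $\pi^+$ in~\cite[Proposition~2.7]{bertrand} are then the events $Z>a_1$, $Z<b_1$ and $b_1\le Z\le a_1$. For general marginals, comparing $a_1$ with $b_v$ is the first-row test of~\cite[Equation~(19)]{bertrand}, after simplification.
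\end{remark}

\subsection{A Linear-Time Algorithm}

The function $\Phi$ is affine between consecutive breakpoints. Passing a point $a_u$ lowers $P$ by one, and passing a point $b_v$ raises $Q$ by one. Algorithm~\ref{alg:merge} therefore returns $\lambda$ and $\omega$.

\begin{algorithm}[h]
\caption{Multipliers of $\pi^*$ from sorted marginals}\label{alg:merge}
\begin{algorithmic}
\STATE compute~\eqref{eq:ab} by prefix sums
\STATE merge $(b_q,\dots,b_1)$ and $(a_1,\dots,a_p)$ into a sorted list that starts with $b_q$ and ends with $a_p$
\STATE $z\leftarrow0$; $\phi\leftarrow0$; $P\leftarrow p$; $Q\leftarrow1$; $\omega_q\leftarrow0$
\FOR{each item $c$ after the first, in order}
\STATE $\phi\leftarrow\phi+(c-z)/(PQ)$; $z\leftarrow c$
\IF{the item is $a_u$}
\STATE $\lambda_u\leftarrow\phi$; $P\leftarrow P-1$
\ELSIF{the item is $b_v$}
\STATE $\omega_v\leftarrow-\phi$; $Q\leftarrow Q+1$
\ENDIF
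\ENDFOR
\RETURN $\lambda,\omega$
\end{algorithmic}
\end{algorithm}

\paragraph{Computational complexity.}
The algorithm uses $O(p+q)$ arithmetic operations and comparisons, which is optimal for returning $p+q$ multipliers. Any entry of $\pi^*$ or $r$ then costs $O(1)$. The same pass lists the positive weights $w_{i,j}$. An alias table for them is built in linear time~\cite{vose}, after which each draw from $\pi^*$ costs $O(1)$. Unsorted marginals add the cost of sorting. A cost of order $pq$ arises only if the whole matrix has to be written out.

\subsection{Finite Example}

For the marginals $\mu=(0.1,0.2,0.3,0.4)$ and $\nu=(0.1,0.3,0.6)$ of~\cite[Section~4.3]{bertrand}, we have $a=(0.4,0.7,0.9,1)$ and $b=(0.7,0.3,0)$. The algorithm gives
\[
120\,\lambda=(10.5,\ 16.5,\ 20.5,\ 24.5),\qquad120\,\omega=(-16.5,\ -9,\ 0).
\]
The zeros are $(1,1)$ and $(2,1)$, and the only non-zero entry of $r$ is $r_{1,1}=6/120$. This agrees with the matrices computed there.

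\section{Solution for Arbitrary Spaces and Orders}\label{sec:general}

The certificate~\eqref{eq:certificate} is specific to $\alpha=2$. We now use a different argument: after a linear transformation of the rows, $\ps$ minimizes all $\mathbb L_\alpha$-norms at once. For an integrable function $\varphi\ge0$ on $(0,\infty)$, set
\[
D\varphi(y):=\int_0^y\varphi(y')\diff y'-y\varphi(y),\qquad
J_\alpha(\varphi):=\int_0^\infty\Big(\frac{D\varphi(y)}{y}\Big)_+^\alpha\diff y.
\]
The map $\varphi\mapsto D\varphi(y)/y$ is the Hardy averaging operator minus the identity. Let $c_\alpha$ be the smaller and $C_\alpha$ the larger of the numbers $\alpha-1$ and $(\alpha-1)^\alpha$. Then
\begin{equation}\label{eq:ratio}
\log(C_\alpha/c_\alpha)=(\alpha-1)\,|\log(\alpha-1)|.
\end{equation}

\begin{lemma}[Hardy-type bounds]\label{lem:hardy}
Let $\alpha>1$ and let $\varphi\ge0$ be integrable on $(0,\infty)$. Then:
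\begin{enumerate}
\item[(i)] $c_\alpha J_\alpha(\varphi)\le\int_0^\infty\varphi^\alpha$;
\item[(ii)] if $\varphi$ is non-increasing, $\int_0^\infty\varphi^\alpha\le C_\alpha J_\alpha(\varphi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For non-increasing $\varphi$, both bounds are Kolyada's theorem~\cite[Theorem~1.2]{kolyada}. We also need (i) without monotonicity, and prove this in Appendix~\ref{app:hardy}.
\end{proof}

The next lemma lets us assume that $\cY$ is the half-line. Write $\nu^\downarrow$ for the right-continuous non-increasing rearrangement of $\nu$. It is a probability density on $(0,\infty)$ for Lebesgue measure.

\begin{lemma}[Reduction to the half-line]\label{lem:reduction}
Let $\alpha>1$. The couplings of Definition~\ref{def:slice} for $(\mu,\nu)$ and for $(\mu,\nu^\downarrow)$ have the same $\mathbb L_\alpha$-norm. Moreover, for each $\pi\in\cS_{\mu,\nu}$ there is $\tilde\pi\in\cS_{\mu,\nu^\downarrow}$ with $\|\tilde\pi\|_\alpha\le\|\pi\|_\alpha$.
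\end{lemma}

\begin{proof}
Every coupling vanishes a.e.\ on $\cX\times\{\nu=0\}$, so we may assume $\nu>0$. For $\xi\in(0,1)$, define the rank
\[
R(y,\xi):=n\big(\nu>\nu(y)\big)+\xi\,n\big(\nu=\nu(y)\big).
\]
The map $R$ sends $n\otimes\Leb$ to Lebesgue measure on $(0,n(\cY))$, and $\nu^\downarrow(R(y,\xi))=\nu(y)$ a.e. This is the standard distributional transform~\cite{ruschendorf}, applied to $-\nu$ on each set $\{\nu>\varepsilon\}$, which has finite measure, with $\varepsilon\downarrow0$.

The functions $B$ and $Q$ are the same for $\nu$ and $\nu^\downarrow$, and~\eqref{eq:slice} depends on $y$ only through $\nu(y)$. This proves the first claim.

For the second, take the image of the measure $\pi(x,y)\diff m\diff n\diff\xi$ under $(x,y,\xi)\mapsto(x,R(y,\xi))$. It is absolutely continuous with respect to $m\otimes\Leb$, and its density $\tilde\pi$ has marginals $\mu$ and $\nu^\downarrow$. For measurable $\psi\ge0$, Hölder's inequality gives
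\[
\iint\tilde\pi\,\psi=\iiint\pi(x,y)\,\psi(x,R(y,\xi))\diff m\diff n\diff\xi\le\|\pi\|_\alpha\,\|\psi\|_{\alpha/(\alpha-1)}.
\]
By duality, $\|\tilde\pi\|_\alpha\le\|\pi\|_\alpha$.
\end{proof}

Below, $D$ acts on the second variable of a coupling.

\begin{lemma}[Optimality after transformation]\label{lem:water}
Let $\cY=(0,\infty)$ with Lebesgue measure, and let $\nu=\nu^\downarrow$. Then $\ps(x,\cdot)$ is non-increasing. For every $\pi\in\cS_{\mu,\nu}$, every $\alpha>1$ and almost every $y$,
\begin{equation}\label{eq:water}
\int\big(D\ps(x,y)\big)_+^\alpha\diff m(x)\le\int\big(D\pi(x,y)\big)_+^\alpha\diff m(x).
\end{equation}
\end{lemma}

\begin{proof}
Here $F_z=(0,Q(z))$, so the rows of~\eqref{eq:slice} are non-increasing. For every $\ell>0$,
\[
D\big(\one_{(0,\ell)}/\ell\big)(y)=\one_{\ell\le y}.
\]
Fix $y$, and put $z_0:=\Leb\{z:Q(z)\le y\}$ and $\sigma:=\int_0^{z_0}\diff z/P(z)\in[0,\infty]$. As $Q$ is non-decreasing, the set $\{Q\le y\}$ equals $(0,z_0)$ up to an endpoint. By~\eqref{eq:slice} and~\eqref{eq:inverse}, for almost all $x$,
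\[
k^\circ(x):=D\ps(x,y)=\int_0^{\min(a(x),z_0)}\frac{\diff z}{P(z)}=\min(\mu(x),\sigma).
\]
Let $k(x):=D\pi(x,y)$. Since $\pi\ge0$, the first marginal constraint gives $k\le\mu$ a.e. The second marginal constraint shows that, for almost every $y$, both $k$ and $k^\circ$ are integrable and
\[
\int k\diff m=D\nu(y)=\int k^\circ\diff m.
\]
If $\sigma=\infty$, then $k\le\mu=k^\circ$, and so $k=k^\circ$ a.e. If $\sigma<\infty$, then
\[
k_+^\alpha-(k^\circ)^\alpha\ \ge\ \alpha(k^\circ)^{\alpha-1}(k-k^\circ)\ \ge\ \alpha\sigma^{\alpha-1}(k-k^\circ).
\]
The first inequality is the convexity of $t\mapsto t_+^\alpha$. The second is an equality where $\mu\ge\sigma$. Where $\mu<\sigma$, it holds because $k^\circ=\mu<\sigma$ and $k-k^\circ\le0$. The last expression has integral zero, which proves~\eqref{eq:water}.
\end{proof}

These three lemmas combine into our main theorem.

\begin{theorem}\label{th:main}
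Let $\mu$ and $\nu$ be probability densities on $\sigma$-finite measure spaces. For every $\pi\in\cS_{\mu,\nu}$ and every $\alpha\in(1,\infty)$,
\begin{equation}\label{eq:main}
H_\alpha(\pi)\le H_\alpha(\ps)+|\log(\alpha-1)|.
\end{equation}
In particular, $\ps$ belongs to $\mathbb L_\alpha$ as soon as some coupling does. For $\alpha=2$,
\[
\min_{\pi\in\cS_{\mu,\nu}}IC(\pi)=IC(\ps)=2\Leb\big\{(s,t)\in(0,\infty)^2:A(s)+B(t)<1\big\},
\]
and $\ps$ is the unique solution of Problem~\ref{pb:main} whenever this value is finite.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduction}, we may work in the setting of Lemma~\ref{lem:water}. Multiply~\eqref{eq:water} by $y^{-\alpha}$ and integrate in $y$. By Tonelli's theorem this gives the middle inequality in
\[
\iint(\ps)^\alpha\le C_\alpha\int J_\alpha\big(\ps(x,\cdot)\big)\diff m(x)
\le C_\alpha\int J_\alpha\big(\pi(x,\cdot)\big)\diff m(x)
\le\frac{C_\alpha}{c_\alpha}\iint\pi^\alpha.
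\]
The first and last inequalities are Lemma~\ref{lem:hardy}(ii) and (i), applied to each row. Taking logarithms and using~\eqref{eq:ratio} gives~\eqref{eq:main}. The error term vanishes at $\alpha=2$. The value of the minimum comes from Proposition~\ref{prop:area}, and uniqueness from strict convexity.
\end{proof}

\begin{remark}[A continuous example]
Take $\mu(x)=2(1-x)$ and $\nu(y)=2(1-y)$ on $[0,1]$. Then $a(x)=1-x^2$, $b(y)=y^2$, $P(z)=\sqrt{1-z}$ and $Q(z)=\sqrt z$. Hence
\[
\pi^*(x,y)=2\,(\arccos x-\arcsin y)_+,
\]
and the boundary of the zero region is the quarter circle $x^2+y^2=1$.
\end{remark}

\paragraph{Sharpness of the error term.}
Let $G(\alpha)$ be the supremum of $\max_\pi H_\alpha(\pi)-H_\alpha(\ps)$ over finite marginals of all sizes. Theorem~\ref{th:main} gives $G(\alpha)\le|\log(\alpha-1)|$.

\begin{proposition}\label{prop:sharp}
We have $G(\alpha)\ge\log(\alpha-1)-5$ for $\alpha\ge2$, and $G(\alpha)\ge\frac12|\log(\alpha-1)|-5$ for $1<\alpha<2$.
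\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\section{How Often Does Each Staircase Occur?}\label{sec:random}

Call a subset of $\{1,\dots,p-1\}\times\{1,\dots,q-1\}$ a \emph{staircase} if it is closed under decreasing either coordinate. The probability that the zero set of $\pi^*$ is empty is given in~\cite[Section~6]{bertrand}. Criterion~\eqref{eq:support} yields its whole law.

\begin{proposition}\label{prop:random}
Draw $\mu$ and $\nu$ independently and uniformly from the probability simplices on $p$ and $q$ points, and sort them. The zero set of $\pi^*$ is uniformly distributed among the $\binom{p+q-2}{p-1}$ staircases, and its mean size is $(p-1)(q-1)/2$. Moreover,
\[
pq\;\E\,IC(\pi^*)=2\sum_{i=1}^p\sum_{j=1}^q\frac{(i-1)!\,(j-1)!}{(i+j)!}\ \xrightarrow[p,q\to\infty]{}\ 2\zeta(2)\approx3.29.
\]
\end{proposition}

\begin{proof}
With $\mu_0:=0$ we have $a_u-a_{u-1}=(p-u+1)(\mu_u-\mu_{u-1})$. These are the normalized spacings familiar from order statistics. The map $\mu\mapsto(a_1,\dots,a_{p-1})$ is thus an affine bijection from the sorted simplex onto $\{0\le a_1\le\dots\le a_{p-1}\le1\}$. So $a_1,\dots,a_{p-1}$ are distributed as $p-1$ independent uniform points of $(0,1)$, sorted. The same holds for $b_{q-1},\dots,b_1$, independently.

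All $\binom{p+q-2}{p-1}$ interleavings of the two lists are therefore equally likely. They correspond bijectively to the staircases $\{(u,v):a_u\le b_v\}$, which are the zero sets by Theorem~\ref{th:finite}. The number of zeros counts the pairs, one point from each unsorted sample, in which the first point is the smaller. Each pair contributes $1/2$ to the mean.

Next, $P(z)-1$ and $Q(z')-1$ are independent binomial variables with parameters $(p-1,1-z)$ and $(q-1,z')$. Hence
\[
\E\frac1{P(z)}=\frac1p\sum_{i=1}^pz^{i-1},\qquad\E\frac1{Q(z')}=\frac1q\sum_{j=1}^q(1-z')^{j-1}.
\]
Insert these in~\eqref{eq:area} and use $\iint_{z<z'}z^{i-1}(1-z')^{j-1}\diff z\diff z'=(i-1)!\,(j-1)!/(i+j)!$. By monotone convergence, the double sum tends to
\[
\iint_{0<z<z'<1}\frac{\diff z\diff z'}{(1-z)z'}=\int_0^1\frac{-\log z}{1-z}\diff z=\zeta(2).\qedhere
\]
\end{proof}

\section{Does the Formula Extend to Many Marginals?}\label{sec:many}

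For $\theta\in[0,1]^k$, let $V(\theta)$ be the minimum of $\sum_x\pi(x)^2$ over the laws $\pi$ on $\{0,1\}^k$ whose marginals are Bernoulli with parameters $\theta_1,\dots,\theta_k$.

\begin{proposition}\label{prop:hard}
Given $k$ and a rational $\theta\in[0,1]^k$, computing $V(\theta)$ is $\#\mathrm P$-hard under polynomial-time Turing reductions.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

Unless every $\#\mathrm P$ function is computable in polynomial time, no analogue of~\eqref{eq:area} for arbitrarily many marginals can be evaluated in polynomial time. The proposition makes no claim about a fixed number of marginals.

\section{Conclusions}

The coupling of maximum Rényi entropy of order $2$ is obtained by slicing both marginals horizontally and pairing the wide slices of one with the narrow slices of the other. In the finite case this gives the optimizer, its zeros, its multipliers and a sampler in linear time. The description holds on all $\sigma$-finite spaces, and the coupling loses at most $|\log(\alpha-1)|$ at any other order $\alpha>1$, whatever the marginals.

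Two questions remain. As $\alpha\to1$, our bounds on $G(\alpha)$ differ by a factor of two. We also do not know whether a support criterion like~\eqref{eq:support} exists for three marginals.

\appendix

\section{Proof of Lemma~\ref{lem:hardy}(i)}\label{app:hardy}
\begin{proof}
We reduce the claim to a pointwise inequality. This is Burkholder's method, which is used for the same operator in~\cite{strzelecki}.

Assume $\varphi\in\mathbb L_\alpha$, as there is nothing to prove otherwise. By Hardy's inequality, $g(y):=y^{-1}\int_0^y\varphi$ is in $\mathbb L_\alpha$. The function $yg(y)^\alpha$ is locally absolutely continuous. It is at most $\int_0^y\varphi^\alpha$ by Hölder's inequality, and at most $y^{1-\alpha}\|\varphi\|_1^\alpha$, so it tends to $0$ at both ends of $(0,\infty)$. Integrating its derivative gives
\begin{equation}\label{eq:null}
\int_0^\infty\big(\alpha g^{\alpha-1}\varphi-(\alpha-1)g^\alpha\big)\diff y=0.
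\end{equation}
It suffices to find $\kappa\in(0,1]$ such that
\begin{equation}\label{eq:pointwise}
f(t):=t^\alpha-c_\alpha(1-t)_+^\alpha-\kappa(\alpha t-\alpha+1)\ge0\qquad\text{for all }t\ge0.
\end{equation}
Indeed, taking $t=\varphi/g$ gives
\[
\varphi^\alpha-c_\alpha(g-\varphi)_+^\alpha\ge\kappa\big(\alpha g^{\alpha-1}\varphi-(\alpha-1)g^\alpha\big),
\]
which also holds where $g=0$. Since $g-\varphi=D\varphi/y$, integrating and using~\eqref{eq:null} proves (i).

For $t\ge1$, inequality~\eqref{eq:pointwise} follows from $t^\alpha\ge\alpha t-\alpha+1>0$ and $\kappa\le1$. On $(0,1)$,
\[
f''(t)=\alpha(\alpha-1)\big(t^{\alpha-2}-c_\alpha(1-t)^{\alpha-2}\big),
\]
which changes sign exactly once if $\alpha\ne2$.

\paragraph{Case $\alpha\ge2$.}
Here $c_\alpha=\alpha-1$, and we take $\kappa=1$. If $\alpha=2$, then $f=0$ on $[0,1]$. If $\alpha>2$, then $f$ is first concave and then convex on $[0,1]$, with $f(0)=f(1)=f'(1)=0$. On the convex part, $f$ lies above its tangent at $1$, so $f\ge0$. On the concave part, $f\ge0$ because this holds at both endpoints.

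\paragraph{Case $1<\alpha<2$.}
Here $c_\alpha=(\alpha-1)^\alpha$, and we take $\kappa=\alpha^{2-\alpha}(\alpha-1)^{\alpha-1}$. The weighted arithmetic--geometric mean inequality gives $\kappa\le(2-\alpha)\alpha+(\alpha-1)^2=1$. Now $f$ is first convex and then concave on $[0,1]$. At $t_0=1-1/\alpha$,
\[
f(t_0)=f'(t_0)=0,\qquad f''(t_0)=\alpha(\alpha-1)\,t_0^{\alpha-2}\big(1-(\alpha-1)^2\big)>0.
\]
So $t_0$ lies in the convex part, and $f\ge0$ there. As $f(1)=1-\kappa\ge0$, we also have $f\ge0$ on the concave part.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
\begin{proof}
Let $\mu=\nu$ consist of $K$ blocks, where block $i\in\{1,\dots,K\}$ has $2^i$ points of mass $2^{-i}/K$. Put $M:=K2^{K+1}$. On block $i$,
\[
a=1-\frac{\delta_i}K,\qquad b=\frac{\delta_i}K,\qquad\delta_i:=\sum_{j<i}(1-2^{j-i})=i-2+2^{1-i}\in(i-2,\,i-1].
\]
Thus $E_z$ contains only blocks with $i<K(1-z)+2$, and $F_z$ only blocks with $j<Kz+2$. Summing their sizes,
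\begin{equation}\label{eq:PQ}
P(z)Q(z)\le2^{K(1-z)+3}\,2^{Kz+3}=2^{K+6}.
\end{equation}

\paragraph{Competing couplings.}
Let $N$ divide $K$. Draw $\ell$ uniformly in $\{0,\dots,K/N-1\}$ and $\xi,\xi'$ uniformly in $\{1,\dots,N\}$, all independently. Then draw independent uniform points in the blocks $I=\ell N+\xi$ and $J=K+1-\ell N-\xi'$. Both $I$ and $J$ are uniform, so this defines a coupling $\pi^N$. The pair of points drawn has probability $2^{-I-J}/(KN)=2^{\xi'-\xi}/(MN)$. By Hoeffding's lemma and $(\log2)^2<1/2$,
\begin{equation}\label{eq:competitor}
H_\alpha(\pi^N)=\log(MN)-\frac{\log\E\,2^{(\alpha-1)(\xi'-\xi)}}{\alpha-1}\ge\log(MN)-\frac{(\alpha-1)(N-1)^2}8.
\end{equation}

\paragraph{Case $1<\alpha<2$.}
The coupling $\ps$ is a mixture over at most $2K-1$ rectangles. By~\eqref{eq:PQ}, its support has at most $64M$ points, so $H_\alpha(\ps)\le\log(64M)$. Taking $N=\lceil(\alpha-1)^{-1/2}\rceil$ in~\eqref{eq:competitor} gives
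\[
G(\alpha)\ge\tfrac12|\log(\alpha-1)|-\log64-\tfrac18\ge\tfrac12|\log(\alpha-1)|-5.
\]

\paragraph{Case $\alpha\ge2$.}
Since $G\ge0$, we may assume $\alpha\ge64$. Let $d=\lceil\alpha\rceil$ and $K\ge d$. There are $K+1-d$ pairs of blocks $(i,j)$ with $i+j=K+2-d$, and each contains $2^{K+2-d}$ entries. On these entries $a-b\ge d/K$, so~\eqref{eq:slice} and~\eqref{eq:PQ} give $\ps\ge d/(32M)$. Hence
\[
\sum_{u,v}(\ps_{u,v})^\alpha\ge\frac{K+1-d}K\,2^{1-d}\Big(\frac d{32}\Big)^\alpha M^{1-\alpha}
\ge\frac{K+1-d}K\Big(\frac\alpha{64}\Big)^\alpha M^{1-\alpha}.
\]
Compare with $H_\alpha(\pi^1)=\log M$ and let $K\to\infty$. This gives
\[
G(\alpha)\ge\frac\alpha{\alpha-1}\log\frac\alpha{64}\ge\log(\alpha-1)-5.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}
\begin{proof}
We pass from the problem to its convex dual by the ellipsoid method, as is done for other marginal problems in~\cite{gopalan,altschuler}.

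First, $V(\theta)$ is a rational number of polynomial length. Indeed, on its support the optimizer is the least-norm solution of $k+1$ linear equations, whose Gram matrix has integer entries at most $2^k$.

Given positive integers $w_1,\dots,w_k,W$, it is $\#\mathrm P$-hard to compute the number $N$ of $x\in\{0,1\}^k$ with $w\cdot x\le W$; see~\cite{dyer}. Put $\Psi(\tau):=\sum_x(\tau-w\cdot x)_+^2$. For an integer $j$, the quantity $(j+1)_+^2-2(j+\frac12)_+^2+j_+^2$ equals $\frac12$ if $j\ge0$ and $0$ otherwise. Therefore
\[
N=2\Psi(W+1)-4\Psi(W+\tfrac12)+2\Psi(W),
\]
and it suffices to compute each of these three values of $\Psi$ to within $1/20$.

Maximizing term by term gives
\[
\Psi(\tau)=\max_{\pi\ge0}\sum_x\big(2(\tau-w\cdot x)\pi(x)-\pi(x)^2\big).
\]
For $\tau\le W+1$, the maximizer has total mass at most $L:=2^k(W+1)$. Group the vectors $\pi$ according to $\eta_0=\sum_x\pi(x)$ and $\eta=\sum_xx\,\pi(x)$. Then $\Psi(\tau)$ is the maximum of the linear form $2\tau\eta_0-2w\cdot\eta-t$ over
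\[
\mathcal K:=\big\{(\eta_0,\eta,t)\in\mathbb R^{k+2}:\ 0\le\eta_i\le\eta_0\le L\ \ (1\le i\le k),\quad\eta_0^2\,V(\eta/\eta_0)\le t\le3L^2\big\},
\]
where the lower bound on $t$ is $0$ if $\eta_0=0$.

The set $\mathcal K$ is convex and compact, being a linear image of the convex compact set $\{(\pi,t):\pi\ge0,\ \sum\pi\le L,\ \sum\pi^2\le t\le3L^2\}$. It lies in $[0,3L^2]^{k+2}$. Since $V\le1$, it contains the ball of radius $1/8$ around $(L/2,L/4,\dots,L/4,2L^2)$. Membership of a rational point in $\mathcal K$ is decided with one evaluation of $V$.

For a convex body given by a membership oracle, an inscribed ball and a circumscribed ball, the maximum of a rational linear form can be computed to within $\varepsilon$ in oracle time polynomial in the input length and $\log(1/\varepsilon)$~\cite[Section~4.3]{gls}. So polynomially many evaluations of $V$ determine $N$.
\end{proof}

\end{document}
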